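# Empirical Bayes envelopes of least area

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The error in an empirical Bayes posterior density can be displayed by an envelope, the region swept out by the density as the hyperparameter ranges over a confidence set. We ask how thin a valid envelope can be. For regular parametric hierarchies with many independent units, we show that an optimal transport problem nearly determines the least first-order area that any confidence band can guarantee. At the 95% level, a sublevel set of the transport potential gives an envelope whose average half-width is within 0.167 standard errors of the minimum, whatever the number of hyperparameters. The likelihood ellipsoid attains the minimum only under a rotational symmetry, and this symmetry always fails for the log odds ratio in the two-parameter ordered Dirichlet model used for the ulcer trials. The transport bound also applies to simultaneous intervals for any normal vector with known covariance.

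*Keywords*: Confidence bands; Empirical Bayes; Hierarchical models; Likelihood; Optimal transport.

## 1. INTRODUCTION

When the hyperparameters of a hierarchical model are estimated, the reported posterior density is itself an estimate. Casella (2001) proposed showing its error by forming a likelihood-based confidence set for the hyperparameters and plotting all the posterior densities that the set allows. He suggested in closing that the shape of the set might be optimized, but gave no criterion. We take as our criterion the area of the plotted region, and ask how small it can be at a given confidence level.

Casella's example is a meta-analysis of ulcer trials (Efron, 1996). Each medical center supplies two binomial counts, modeled by

$$
\begin{gathered}
Y_1\sim\text{binomial}(n_1,p_1),\qquad Y_2\sim\text{binomial}(n_2,p_2),\\
\pi(p_1,p_2\mid a,c)\propto\{(1-p_1)p_2\}^{a-1}(p_1-p_2)^{c-1},\qquad 0<p_2<p_1<1.
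\end{gathered}\tag{1}
$$

The plot shows the posterior density of one center's log odds ratio. The likelihood ellipse for $(a,c)$ takes no account of which changes in $(a,c)$ move this density, so there should be something to gain from tightening the set in some directions and relaxing it in others.

Our main result measures what can be gained. The least average critical value is, to within a small explicit constant, the value of a transport problem between a normal distribution and a distribution of directions computed from the posterior. The solution of that problem also supplies a confidence set with this performance.

Bands of least average width have a long history in regression. Bohrer (1973) proved that Scheffé's band is optimal for spherically symmetric weights, and Naiman (1984) found weights for which certain given bands are optimal. Freyberger and Rai (2018) characterized undominated bands as projections of confidence sets and optimized them numerically. Kendall *et al.* (2007) studied minimal areas for Brownian motion, and Choi and Reimherr (2018) optimized a proxy for squared width among ellipsoids. In convex geometry, the first-order condition for the optimal set appears as the Gaussian Minkowski problem (Huang *et al.*, 2021). To our knowledge, none of this work evaluates the minimum for general weights and covariances with an error free of the dimension. The transport functional that we use is known in the study of Gaussian suprema as Fernique's functional; see Liu (2025) and, for its dual form, van Handel (2025).

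Section 2 states the results, which are proved in the Appendix. Section 3 explains how to obtain the set from Gibbs sampler output, Section 4 returns to model (1), and Section 5 discusses limitations and alternatives.

## 2. THE ENVELOPE OF LEAST AREA

Consider the hierarchy

$$
X_i\sim f(x\mid\theta_i,\psi),\qquad \theta_i\sim\pi(\theta\mid\psi),\qquad i=0,1,\ldots,p,\tag{2}
$$

in which the units are independent given $\psi\in\mathbb R^d$. Each $\theta_i$ may be a vector containing several levels of the hierarchy. Let $I(\psi)$ be the Fisher information in the marginal distribution of one $X_i$, and let $\hat\psi$ be the marginal MLE.

We hold $x_0$ fixed and display $\pi_\psi(t)$, the posterior density of some function $t$ of $\theta_0$. Finitely many such densities can be displayed together by letting $t$ range over a disjoint union. A *band* is a pair of data-dependent functions $L\le U$. It *covers* if $L\le\pi_\psi\le U$ almost everywhere at the true $\psi$, and its *area* is $\int(U-L)\,dt$. The *envelope* of a set $S$ is the band from $\inf_{\psi\in S}\pi_\psi$ to $\sup_{\psi\in S}\pi_\psi$.

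At the true $\psi$, define

$$
g(t)=I(\psi)^{-1/2}\nabla_\psi\pi_\psi(t),\qquad \sigma=\int|g(t)|\,dt.
$$

Thus $|g(t)|/\sqrt p$ is the asymptotic standard error of $\pi_{\hat\psi}(t)$. Draw $t$ from the density $|g|/\sigma$, attach a random sign to $g(t)/|g(t)|$, and call the resulting symmetric distribution on the unit sphere $\mu$.

Let $Z$ be standard normal in $\mathbb R^d$, with distribution $\gamma$, and write $h_K(u)=\sup_{z\in K}\langle z,u\rangle$. Under the regularity conditions of Appendix A.3, if $K$ is compact and convex with nonempty interior, the set

$$
S=\hat\psi+\{pI(\hat\psi)\}^{-1/2}K\tag{3}
$$

has limiting confidence coefficient $\gamma(K)$, and its envelope satisfies

$$
\sqrt p\times\text{area}\ \to\ 2\sigma\int h_K\,d\mu\quad\text{in probability}.\tag{4}
$$

The integral in (4) is the average half-width in units of standard errors. For the likelihood ellipsoid it equals $\chi$, the square root of the upper $\alpha$ point of $\chi^2_d$. Its least possible value is

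$$
W=W_\alpha(\mu)=\inf\Big\{\int h_K\,d\mu:\ K\text{ closed and convex},\ \gamma(K)\ge1-\alpha\Big\}.\tag{5}
$$

For $\alpha<1/2$, the infimum is attained by a unique set $K_{\rm opt}$, which is a ball if and only if $\mu$ is uniform (Lemma A.2). Moreover, no band with locally valid coverage, whether or not it is an envelope, can guarantee a smaller limit than $2\sigma W$ (Theorem A.2).

It remains to evaluate $W$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<\alpha\le1/2$ define $\beta\in(\alpha,1]$ and $\delta$ by

$$
\frac{\varphi(z_\beta)}{\beta}=z_\alpha,\qquad 
\delta=\frac{\varphi(z_\alpha)-\alpha z_\alpha}{\beta},\tag{6}
$$

with $\beta=1$ when $\alpha=1/2$. Let $Y$ be drawn from $\mu$ with probability $\beta$, and be zero otherwise. Define

$$
T=\frac1\beta\max E\langle Z,Y\rangle,\tag{7}
$$

where the maximum is over all joint distributions with these marginals. This is the quadratic optimal transport problem, and its solution is $Y=\nabla V(Z)$ for a convex potential $V$. The *transport set* is

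$$
K_{\rm tr}=\{z:V(z)\le q\},
$$

where $q$ is the $1-\alpha$ quantile of $V(Z)$. Our main result (Theorem A.1) is that, for every $d$ and every $\mu$,

$$
T-\delta\ \le\ W\ \le\ \int h_{K_{\rm tr}}\,d\mu\ \le\ T.\tag{8}
$$

At $\alpha=0.05$ we have $\beta\approx0.1255$ and $\delta<0.167$. The constant is nearly best possible: even for symmetric $\mu$, the first inequality fails in general if $\delta$ is replaced by $0.150$.

A slab of normal probability $1-\alpha$ has width at least $2z_{\alpha/2}$, so $W\ge z_{\alpha/2}$ for symmetric $\mu$. At the 95% level, therefore, the limiting area for the transport set exceeds the minimum by at most 8.5%. The relative excess tends to zero as $W$ grows.

## 3. IMPLEMENTATION

The ingredients are available from the empirical Bayes Gibbs sampler. Write $\theta_0=(t,\lambda)$, let $s(t,\lambda)$ be the complete-data score for $\psi$ in unit 0, and let $\bar s$ be its posterior mean. When differentiation under the integral is permitted,

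$$
\nabla_\psi\pi_\psi(t)=E\big[\pi(t\mid\lambda,x_0,\psi)\{s(t,\lambda)-\bar s\}\,\big|\,x_0,\psi\big].\tag{9}
$$

The expectation is over $\lambda$, so it can be estimated by an average over the final Gibbs sample. The information can be obtained from the identity of Oakes (1999), as in Casella (2001).

**Algorithm** For the hierarchy (2) and $\alpha<1/2$:

1. Evaluate $g$ on a grid, giving a discrete approximation to $\mu$ with directions $u_j$ (of both signs) and weights $\mu_j>0$.
2. Minimize the convex function
$$
Q(w)=\sum_j\mu_jw_j+\frac1\beta E\max_j(\langle Z,u_j\rangle-w_j)_+ .\tag{10}
$$
3. Find the $1-\alpha$ quantile $q_w$ of $\max_j(\langle Z,u_j\rangle-w_j)$.
4. Draw the envelope of (3) with $K=\{z:\langle z,u_j\rangle\le w_j+q_w\text{ for all }j\}$.

Step 3 gives $\gamma(K)=1-\alpha$ however poorly step 2 is done. Appendix A.1 shows that, for the discrete $\mu$, the minimum of $Q$ is $T$. It also shows that any $w$ within $\varepsilon$ of this minimum gives an average critical value of at most $W+\delta+\varepsilon$.

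## 4. PRACTICE

For model (1), suppose that the sample sizes of the centers are drawn independently from a fixed distribution with finite support, with $P(n_2\ge2)>0$. Appendix A.4 verifies the regularity conditions for the posterior density of the log odds ratio. It also proves that $\mu$ is not uniform, whatever the values of $a$ and $c$ and whatever the counts in the displayed center. The likelihood ellipse is thus always strictly suboptimal in this model.

With only two hyperparameters the loss is moderate. At the 95% level the ellipse has critical value 2.45, while $W\ge1.96$, so at most 20% of the area can be saved.

The loss can be much greater in a larger model. Suppose that the centers fall into 20 strata, each with its own $(a,c)$, and that one center from each stratum is displayed with simultaneous 95% coverage. The likelihood ellipsoid now has critical value 7.47. The information is block diagonal, so $\mu$ is carried by 20 mutually orthogonal circles. By Bonferroni's inequality, a product of discs of radius $(2\log400)^{1/2}\approx3.46$ is feasible in (5). More than half of the first-order area of the likelihood envelope is then unnecessary.

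## 5. DISCUSSION

### 5.1 *Inference*

Changing the shape of $S$ does not affect the joint probability statement of Casella (2001, Section 5.1). If $C_\psi$ has posterior probability $1-\gamma_1$ for all data, then conditioning on the data gives

$$
P_\psi(\theta_0\in C_\psi,\ \psi\in S)=(1-\gamma_1)P_\psi(\psi\in S)
$$

for a set $S$ of any shape.

Inequality (8) is nonasymptotic, but its application to (2) is a first-order statement with $d$ fixed and $p\to\infty$. We do not treat hierarchies with a random parameter shared by all units, where $\psi$ need not be consistently estimable. Also, our lower bound concerns the area that a band stays below with probability tending to one. It makes no claim about expected area.

### 5.2 *Computation*

If the expectation in (10) is replaced by an average over simulated normal vectors, step 2 becomes a linear program. Step 3 should then use fresh draws. By Lemma A.2 and Theorem A.2, any consistent estimates of $I$ and $\mu$ (the latter symmetric) may be used in defining the optimal and transport sets. We have not studied the simulation sizes needed for a given accuracy.

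The lower bound in (8) can be used without solving the transport problem. Any joint distribution of $Z$ and $Y$ shows that $W\ge\beta^{-1}E\langle Z,Y\rangle-\delta$.

### 5.3 *Alternatives*

The usual improvement on the ellipsoid is the sup-$t$ band, which has a constant critical value (see Montiel Olea and Plagborg-Møller, 2019). That value depends on $\mu$ only through its support, and can be far from $W$. Suppose that $\mu$ puts mass $1-\varepsilon$ on one pair of opposite directions and spreads the rest uniformly. The sup-$t$ value is then $\chi$, while $W\to z_{\alpha/2}$ as $\varepsilon\to0$, as is seen by intersecting a slightly widened slab with a large ball.

Inequality (8) identifies the feature of $\mu$ that does govern the width. Let $T_1$ be (7) with $\beta=1$. Enlarging a set by a ball of radius $z_\alpha$ and using the isoperimetric inequality gives $W_{1/2}\le W_\alpha\le W_{1/2}+z_\alpha$. Hence, for symmetric $\mu$, (8) at $\alpha=1/2$ yields

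$$
\max\{z_{\alpha/2},\,T_1-(2\pi)^{-1/2}\}\le W_\alpha\le T_1+z_\alpha .
$$

Let $i_\mu(\eta)$ be the least mutual information between two vectors, each with distribution $\mu$, whose mean squared distance is at most $\eta^2$. For finitely supported $\mu$, Liu (2025, equation 1) proves that $T_1$ and $\int_0^\infty i_\mu(\eta)^{1/2}d\eta$ agree up to universal constant factors. So, for symmetric $\mu$ with finite support and $\alpha\le1/2$,

$$
W_\alpha(\mu)\asymp z_{\alpha/2}+\int_0^\infty i_\mu(\eta)^{1/2}\,d\eta,
$$

again with universal constants.

These bounds are not confined to posterior densities. Any centered normal vector can be written as $(\langle g_j,Z\rangle)_j$, so they apply to the least total length of simultaneous intervals for its coordinates.

## APPENDIX A

### A.1 *The transport bound*

We use three classical results.

* **Ehrhard's inequality** (Ehrhard, 1983). For convex sets $A$ and $B$ of positive measure and $0<\lambda<1$,
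$$
\Phi^{-1}\{\gamma(\lambda A+(1-\lambda)B)\}\ge\lambda\Phi^{-1}\{\gamma(A)\}+(1-\lambda)\Phi^{-1}\{\gamma(B)\}.
$$
* **The isoperimetric inequality** (Borell, 1975). If $\gamma(K)\ge\Phi(z)$, then $P\{\operatorname{dist}(Z,K)>r\}\le1-\Phi(z+r)$ for $r>0$.
* **Brenier's theorem** (Brenier, 1991; McCann, 1995). If $\nu$ has finite second moment, there is a convex $V$ with $\nabla V(Z)\sim\nu$. The gradient is unique almost everywhere, and $Y=\nabla V(Z)$ maximizes $E\langle Z,Y\rangle$ subject to $Y\sim\nu$.

For a standard normal scalar $\xi$, the first equation in (6) says that $E(\xi\mid\xi>z_\beta)=z_\alpha$. This conditional mean decreases continuously in $\beta$, from a value above $z_\alpha$ at $\beta=\alpha$ to zero at $\beta=1$. Thus $\beta$ is well defined.

The case $\alpha=1/2$ of the following lemma is due to Kwapień (1994), whose argument we follow. Working with a tail mean in place of a quantile, as in (10), is the device of Rockafellar and Uryasev (2000), and the matching of levels in (6) is studied by Li and Wang (2023).

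**LEMMA A.1** Let $V$ be convex and Lipschitz, and nonnegative if $\beta<1$. Then the $1-\alpha$ quantile $q$ of $V(Z)$ satisfies $\beta q\le EV(Z)$.

*Proof.* Put $\rho(x)=\inf\{r:\gamma(V\le r)\ge\Phi(x)\}$. Then $\rho(\xi)$ has the distribution of $V(Z)$, and $q=\rho(z_\alpha)$.

The convex sets $A=\{V\le\rho(x)\}$ and $B=\{V\le\rho(y)\}$ have measures at least $\Phi(x)$ and $\Phi(y)$. On $\lambda A+(1-\lambda)B$ we have $V\le\lambda\rho(x)+(1-\lambda)\rho(y)$. By Ehrhard's inequality this set has measure at least $\Phi(\lambda x+(1-\lambda)y)$. Hence $\rho$ is convex, and Jensen's inequality gives

$$
EV(Z)\ge\beta E\{\rho(\xi)\mid\xi>z_\beta\}\ge\beta\rho(z_\alpha).\qquad\square
$$

**THEOREM A.1** Let $0<\alpha\le1/2$.

(a) Inequality (8) holds for every $d$ and every probability distribution $\mu$ on the unit sphere of $\mathbb R^d$.

(b) Let $\alpha<1/2$. Over all $d$ and all symmetric $\mu$, the infimum of $T-W$ is zero, and its supremum is at least $\{2\varphi(z_{\alpha/2})-\alpha z_{\alpha/2}\}/\beta$. At $\alpha=0.05$ this number exceeds $0.150$.

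*Proof.* (a) Let $K$ be feasible in (5). It lies in the half-space $\langle z,u\rangle\le h_K(u)$, so

$$
h_K(u)\ge z_\alpha\ge0\qquad(|u|=1).\tag{11}
$$

Projecting $Z$ on $K$ and using $|Y|\le1$ gives

$$
\langle Z,Y\rangle\le h_K(Y)+\operatorname{dist}(Z,K).
$$

Now $Eh_K(Y)=\beta\int h_K\,d\mu$, and the isoperimetric inequality gives

$$
E\operatorname{dist}(Z,K)\le\int_0^\infty\{1-\Phi(z_\alpha+r)\}\,dr=\beta\delta .
$$

Therefore $T\le\int h_K\,d\mu+\delta$, which proves the first inequality. The second holds because $K_{\rm tr}$ is feasible.

For the third, let $V$ be Brenier's potential. It is convex and finite almost everywhere, hence finite everywhere, and it is 1-Lipschitz because $|\nabla V|\le1$ almost everywhere. Put $V^*(u)=\sup_z\{\langle z,u\rangle-V(z)\}$. If $\beta<1$, the gradient vanishes somewhere, so $V$ attains its minimum. We then normalize the minimum to be zero, which makes $V\ge0$ and $V^*(0)=0$.

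Almost surely $\langle Z,\nabla V(Z)\rangle=V(Z)+V^*(\nabla V(Z))$. Taking expectations and applying Lemma A.1,

$$
\beta T=EV(Z)+\beta\int V^*d\mu\ \ge\ \beta\int(q+V^*)\,d\mu .
$$

For $z\in K_{\rm tr}$ we have $\langle z,u\rangle\le V(z)+V^*(u)\le q+V^*(u)$. Thus $h_{K_{\rm tr}}\le q+V^*$, and (8) follows.

(b) Let $M_n=\max_{1\le j\le n}|Z_j|$ and $b_n=(2\log n)^{1/2}$, and recall that $E|M_n-b_n|\to0$.

First let $\mu$ be uniform on the signed coordinate vectors $\pm e_1,\ldots,\pm e_n$. Then $T\le b_n+\beta^{-1}E|M_n-b_n|$. The optimal set is unique by Lemma A.2(a) below, so it is invariant under signed permutations and lies in $[-W,W]^n$. Hence $P(M_n\le W)\ge1-\alpha$. This gives $W\ge b_n-o(1)$, and $T-W\to0$.

Next add a coordinate $Z_0$. Let $\mu$ give mass $\varepsilon=\alpha/\beta$ to $\pm e_0$ and mass $1-\varepsilon$ to the previous directions, uniformly in each case. For any $\eta>0$, the box with half-widths $z_{\alpha/2}+\eta,b_n+\eta,\ldots,b_n+\eta$ is feasible for large $n$. Therefore

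$$
W\le\varepsilon z_{\alpha/2}+(1-\varepsilon)b_n+o(1).
$$

Let $J$ be the index attaining $M_n$. Take $Y=\operatorname{sign}(Z_0)e_0$ if $|Z_0|>z_{\alpha/2}$, take $Y=\operatorname{sign}(Z_J)e_J$ if $z_{\beta/2}<|Z_0|\le z_{\alpha/2}$, and take $Y=0$ otherwise. This $Y$ has the required distribution, so

$$
\beta T\ge2\varphi(z_{\alpha/2})+(\beta-\alpha)EM_n .
$$

Dividing by $\beta$ and subtracting the bound on $W$ completes the proof. $\square$

**REMARK** To verify the claims of Section 3, put $V_w(z)=\max_j(\langle z,u_j\rangle-w_j)_+$. We have $\langle Z,Y\rangle\le w_j+V_w(Z)$ when $Y=u_j$, and $\langle Z,Y\rangle\le V_w(Z)$ when $Y=0$. Hence $T\le Q(w)$. The choice $w_j=V^*(u_j)$ has $V_w\le V$, and so $Q(w)\le T$. Finally, Lemma A.1 applied to $V_w$ gives $q_w\le\beta^{-1}EV_w(Z)$. The set in step 4 therefore has $\int h_K\,d\mu\le Q(w)$ for every $w$.

### A.2 *The optimal set*

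The arguments in this section are of a standard kind in convex geometry (compare Huang *et al.*, 2021), and the sufficiency in part (c) goes back to Bohrer (1973). Measures converge weakly, and compact sets converge in the Hausdorff metric.

**LEMMA A.2** Let $0<\alpha<1/2$, and consider symmetric $\mu$ whose support spans $\mathbb R^d$.

(a) Problem (5) has a unique solution $K_{\rm opt}$. Both $K_{\rm opt}$ and $K_{\rm tr}$ are compact and have the origin as an interior point.

(b) $W$ is continuous in $(\alpha,\mu)$, and $K_{\rm opt}$ and $K_{\rm tr}$ are continuous in $\mu$.

(c) $K_{\rm opt}$ is a ball if and only if $\mu$ is uniform.

*Proof.* (a) By (11), every feasible $K$ contains the centered ball of radius $z_\alpha$. Put $\kappa(\mu)=\min_{|e|=1}\int\langle e,u\rangle_+\,d\mu>0$. If $z\in K$, then $h_K(u)\ge\langle z,u\rangle_+$, so

$$
\kappa(\mu)|z|\le\int h_K\,d\mu .\tag{12}
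$$

Since $W\le\chi$, this bounds any minimizing sequence, and by (8) it also bounds $K_{\rm tr}$. Existence follows from Blaschke's selection theorem and the continuity of $\gamma$ on convex bodies.

Suppose that $K\ne L$ are both optimal. Then $M=(K+L)/2$ has the same objective value, and the Prékopa–Leindler inequality gives $\gamma(M)\ge\{\gamma(K)\gamma(L)\}^{1/2}$. Equality would require the normal densities restricted to $K$ and to $L$ to agree almost everywhere up to a translation and a constant factor (Dubuc, 1977). A normal density is not proportional to a nontrivial translate of itself on any open set, so equality would force $K=L$. Thus $\gamma(M)>1-\alpha$, and shrinking $M$ slightly contradicts optimality.

(b) Let $(\alpha_n,\mu_n)\to(\alpha,\mu)$, with optimal values $W_n$. Since $\kappa(\mu_n)\to\kappa(\mu)$, the optimal sets are bounded by (12), and every limit point is feasible. For $r>1$ we have $\gamma(rK_{\rm opt})>1-\alpha$, so $rK_{\rm opt}$ is eventually feasible and $\limsup W_n\le rW$. Every limit point is therefore optimal, and equals $K_{\rm opt}$. It follows also that $W_n\to W$.

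Now fix $\alpha$, and normalize the potentials to vanish at the origin. Every subsequence of the 1-Lipschitz convex functions $V_n$ has a locally uniformly convergent subsequence, along which the gradients converge almost everywhere. By the uniqueness in Brenier's theorem, the limit is $V$. Since $\rho$ in Lemma A.1 is continuous, the quantiles $q_n$ converge to $q$. Also $q>\min V$, because $\gamma(\nabla V=0)=1-\beta<1-\alpha$.

The transport sets are uniformly bounded by (8) and (12). For each $\eta>0$ they therefore lie eventually between $\{V\le q-\eta\}$ and $\{V\le q+\eta\}$. By convexity, both of these tend to $K_{\rm tr}$ as $\eta\downarrow0$.

(c) If $\mu$ is the uniform distribution $\omega$, uniqueness makes $K_{\rm opt}$ orthogonally invariant, and so a ball.

Conversely, suppose that $K_{\rm opt}$ is a ball. By uniqueness and the symmetry of $\mu$ it is centered, and its radius is $\chi$. For a function $F$ on the sphere with Lipschitz constant $C$, put

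$$
K_\varepsilon=\{z:\langle z,u\rangle\le\chi+\varepsilon F(u)\text{ for all }|u|=1\}.
$$

For a unit vector $v$, let $r=\chi+\varepsilon F(v)-\varepsilon^2C^2/\chi$. If $\varepsilon>0$ is small, then $r\ge\chi/2$, and

$$
\langle rv,u\rangle\le\chi+\varepsilon F(u)+\varepsilon C|u-v|-\frac{\chi}{4}|u-v|^2-\frac{\varepsilon^2C^2}{\chi}\le\chi+\varepsilon F(u).
$$

So $rv\in K_\varepsilon$. Polar coordinates now give $\gamma(K_\varepsilon)\ge1-\alpha+c_0\varepsilon\int F\,d\omega-O(\varepsilon^2)$, with $c_0>0$. If $\int F\,d\omega>0$, then $K_\varepsilon$ is feasible for small $\varepsilon$, and optimality of the ball forces $\int F\,d\mu\ge0$. Apply this to $\eta\pm(F-\int F\,d\omega)$ and let $\eta\downarrow0$ to obtain $\mu=\omega$. $\square$

### A.3 *Optimality among all bands*

Fix an interior value $\psi_0$, write $I=I(\psi_0)$, and evaluate $g$, $\sigma$ and $\mu$ there. Let $\Delta_p$ be $(pI)^{-1/2}$ times the marginal score of $X_1,\ldots,X_p$ at $\psi_0$. We assume that

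(i) the marginal model is differentiable in quadratic mean at $\psi_0$, and $I(\psi)$ is continuous and positive definite there;

(ii) $(pI)^{1/2}(\hat\psi-\psi_0)=\Delta_p+o_P(1)$ under $\psi_0$;

(iii) on a neighborhood $N$ of $\psi_0$, $\pi_\psi(t)$ is continuously differentiable in $\psi$ for each $t$, and $\int\sup_N|\nabla_\psi\pi_\psi(t)|\,dt<\infty$;

(iv) no nonzero linear combination of the components of $\nabla_\psi\pi_{\psi_0}(t)$ vanishes almost everywhere.

Condition (iv) says that the support of $\mu$ spans $\mathbb R^d$. Put $\psi_{p,v}=\psi_0+(pI)^{-1/2}v$, and let $P_{p,v}$ be the corresponding distribution of the data. Bands are taken to be jointly measurable in $t$ and the data. We call a sequence of bands *locally valid* if, for every $v\in\mathbb R^d$, the $P_{p,v}$-probability of covering $\pi_{\psi_{p,v}}$ has lower limit at least $1-\alpha$.

**THEOREM A.2** Assume (i)–(iv), and let $0<\alpha<1/2$.

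(a) Let random compact convex sets $K_p$ converge in probability under $\psi_0$ to a fixed compact convex $K$ with nonempty interior. If (3) is formed with $K_p$, then $P_{p,v}(\psi_{p,v}\in S)\to\gamma(K)$ for every $v$, and (4) holds. The same is true with any consistent estimate in place of $I(\hat\psi)$. In particular, the plug-in versions of $K_{\rm opt}$ and $K_{\rm tr}$ give locally valid envelopes, with limits in (4) equal to $2\sigma W$ and at most $2\sigma(W+\delta)$, respectively.

(b) If a locally valid sequence of bands has $P_{p,0}(\sqrt p\times\text{area}\le A)\to1$, then $A\ge2\sigma W$.

*Proof.* We use the standard consequences of (i) (van der Vaart, 1998, Chapters 6 and 7). The sequence $P_{p,v}$ is contiguous to $P_{p,0}$, its log likelihood ratio is $\langle v,\Delta_p\rangle-|v|^2/2+o_P(1)$, and under it $\Delta_p$ converges in distribution to $v+Z$.

By (iii), the mean value theorem and dominated convergence, for each $B$,

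$$
\int\sup_{|v|\le B}\big|\sqrt p\{\pi_{\psi_{p,v}}(t)-\pi_{\psi_0}(t)\}-\langle v,g(t)\rangle\big|\,dt\to0 .
$$

Consequently, uniformly over nonempty subsets $D$ of the ball $|v|\le B$,

$$
\sqrt p\int\Big(\sup_{v\in D}\pi_{\psi_{p,v}}-\inf_{v\in D}\pi_{\psi_{p,v}}\Big)dt=2\sigma\int h_D\,d\mu+o(1).\tag{13}
$$

The integral on the right is unchanged by taking the closed convex hull of $D$. Since $\mu$ is symmetric, it is also unchanged by translating $D$.

(a) By (ii) and contiguity, under $P_{p,v}$ the vector $\{pI(\hat\psi)\}^{1/2}(\psi_{p,v}-\hat\psi)$ is asymptotically standard normal, and $K_p\to K$ in probability. The sets are convex and the boundary of $K$ is null, so the probability converges to $\gamma(K)$.

In the coordinate $v$, the set $S$ is a translate of $I^{1/2}I(\hat\psi)^{-1/2}K_p$, and it is bounded in probability. Thus (13) gives (4). Only consistency of the estimated information has been used. By (i) and (iii), $\mu$ is continuous in $\psi$ at $\psi_0$, so the last assertion follows from Lemma A.2 and (8).

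(b) Suppose that $A<2\sigma W_\alpha$. By Lemma A.2 there is an $\alpha'\in(\alpha,1/2)$ with $A<2\sigma W_{\alpha'}$. Fix $B$, and let $D_p$ be the set of $v$ with $|v|\le B$ for which the band covers $\pi_{\psi_{p,v}}$. Continuity in $v$ shows that $D_p$ is closed. By passing to a countable dense subset, it also shows that the envelope over $D_p$ lies in the band almost everywhere.

Let $G_p$ be the event that $\sqrt p\times\text{area}\le A$ and $|\Delta_p|\le B+\sqrt B$. For large $p$, (13) and the definition of $W_{\alpha'}$ imply that

$$
\gamma(D_p-\Delta_p)\le1-\alpha'\quad\text{on }G_p.\tag{14}
$$

For fixed $|v|\le B$, contiguity and the limiting distribution of $\Delta_p$ give $\limsup P_{p,v}(G_p^c)\le P(|Z|>\sqrt B)$. Contiguity also makes the likelihood ratios uniformly integrable, with singular parts whose mass tends to zero. Local validity therefore yields

$$
\liminf_p E_{p,0}\big[1_{G_p}1_{\{v\in D_p\}}e^{\langle v,\Delta_p\rangle-|v|^2/2}\big]\ge1-\alpha-P(|Z|>\sqrt B).
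$$

Integrate over $|v|\le B$, and write $c_d$ for the volume of the unit ball. By Fatou's lemma, Fubini's theorem and (14),

$$
\begin{aligned}
c_dB^d\{1-\alpha-P(|Z|>\sqrt B)\}
&\le\liminf_pE_{p,0}\big[1_{G_p}(2\pi)^{d/2}e^{|\Delta_p|^2/2}\gamma(D_p-\Delta_p)\big]\\
&\le(1-\alpha')c_d(B+\sqrt B)^d .
\end{aligned}
$$

The last step uses the convergence of $\Delta_p$ in distribution to $Z$. Dividing by $c_dB^d$ and letting $B\to\infty$ gives $\alpha\ge\alpha'$, a contradiction. $\square$

### A.4 *The ordered Dirichlet model*

**THEOREM A.3** In model (1), let the pairs $(n_1,n_2)$ be independent draws from a fixed distribution with finite support and $P(n_2\ge2)>0$. Let $t=\operatorname{logit}p_1-\operatorname{logit}p_2$ in the displayed center. Then, for all $a,c>0$ and all counts in that center, conditions (i)–(iv) hold and $\mu$ is not uniform. Consequently $W<\chi$ for $0<\alpha<1/2$.

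*Proof.* The marginal model has finitely many cells, whose probabilities are positive and smooth in $(a,c)$. Through the factorial moments of $Y_2$, the prior moments $m_1=Ep_2$ and $m_2=Ep_2^2$ are linear functions of the cell probabilities. Since $p_2\sim\text{beta}(a,a+c)$,

$$
2a+c=\frac{m_1-m_2}{m_2-m_1^2},\qquad a=(2a+c)m_1 .
$$

The parametrization thus has a smooth left inverse. This gives (i). It also gives the full rank and continuous inverse under which the multinomial MLE has the expansion (ii) (Birch, 1964). Including the fixed center changes the cell frequencies only by $O(1/p)$.

Put $x=\operatorname{logit}p_2$. From the identity

$$
p_1-p_2=(e^t-1)\,p_2(1-p_1),\tag{15}
$$

the posterior density of $(t,x)$ on $t>0$ is proportional to $(e^t-1)^{c-1}k_1(x+t)k_2(x)$, where

$$
k_1(x)=\frac{e^{(y_1+1)x}}{(1+e^x)^{n_1+a+c}},\qquad
k_2(x)=\frac{e^{(y_2+a+c-1)x}}{(1+e^x)^{n_2+a+c}} .
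$$

The product $k_1(x+t)k_2(x)$ decays exponentially as $|x|\to\infty$, locally uniformly for complex $t$ near the real line. Hence $\pi_\psi(t)$ is finite, positive and analytic on $t>0$. Likewise

$$
r(t)=E[\log\{p_2(1-p_1)\}\mid t,y_1,y_2]
$$

extends analytically to the whole real line, and in particular is bounded near zero.

The joint posterior is a canonical exponential family in $(a,c)$. On a small square about $\psi_0$, its gradient is therefore bounded by a constant times the sum of the posterior densities at the corners of a slightly larger square. This proves (iii).

Put $\ell(t)=\log(e^t-1)$, and let bars denote posterior means. By (15),

$$
\nabla_\psi\pi_\psi=\pi_\psi\,\big(r-\bar r,\ \ r-\bar r+\ell-\bar\ell\big)^{\mathsf T}.\tag{16}
$$

Differentiate the conditional mean of $\log p_2$ with $x$ as the variable of integration, and that of $\log(1-p_1)$ with $x+t$ as the variable. This gives

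$$
r'(t)=-(n_1+a+c)\operatorname{Cov}(\log p_2,p_1\mid t)+(n_2+a+c)\operatorname{Cov}(\log(1-p_1),p_2\mid t).
$$

Given $t$, both $p_1$ and $p_2$ are strictly increasing in $x$, so both terms are negative. Thus $r$ is nonconstant and bounded near zero, whereas $\ell(t)\to-\infty$ as $t\downarrow0$. Condition (iv) now follows from (16).

Finally, put $\lambda_\varepsilon=(1-\varepsilon,\varepsilon)^{\mathsf T}$ and $F_\varepsilon=r-\bar r+\varepsilon(\ell-\bar\ell)$. By (16),

$$
R(\varepsilon):=\int|F_\varepsilon|\,\pi_\psi\,dt=\sigma\int|\langle I^{1/2}\lambda_\varepsilon,u\rangle|\,d\mu(u).
$$

If $\mu$ were uniform, $R$ would be a multiple of $(\lambda_\varepsilon^{\mathsf T}I\lambda_\varepsilon)^{1/2}$, and so analytic at zero. We show that it is not.

The function $F_0$ has mean zero and negative derivative, so it has a single, simple zero $t_0>0$. This continues to a zero $t_\varepsilon$ of $F_\varepsilon$ that is analytic in $\varepsilon$ near zero. Define

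$$
H(\varepsilon)=2\int_0^{t_\varepsilon}F_\varepsilon\,\pi_\psi\,dt.
$$

Splitting the integral at $t_0$ shows that $H$ is analytic near zero.

Since $F_\varepsilon$ has mean zero, $R(\varepsilon)=2\int(F_\varepsilon)_+\pi_\psi\,dt$. For small $\varepsilon\le0$ the function $F_\varepsilon$ is decreasing, and so $R(\varepsilon)=H(\varepsilon)$. For small $\varepsilon>0$ it is negative near $t=0$, and so $R(\varepsilon)>H(\varepsilon)$. Hence $R$ is not analytic at zero, and $\mu$ is not uniform. Lemma A.2 then gives $W<\chi$. $\square$

## REFERENCES

BIRCH, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics* **35**, 817–824.

BOHRER, R. (1973). An optimality property of Scheffé bounds. *Annals of Statistics* **1**, 766–772.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* **30**, 207–216.

BRENIER, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* **44**, 375–417.

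CASELLA, G. (2001). Empirical Bayes Gibbs sampling. *Biostatistics* **2**, 485–500.

CHOI, H. AND REIMHERR, M. (2018). A geometric approach to confidence regions and bands for functional parameters. *Journal of the Royal Statistical Society,* Series B **80**, 239–260.

DUBUC, S. (1977). Critères de convexité et inégalités intégrales. *Annales de l'Institut Fourier* **27**, 135–165.

EFRON, B. (1996). Empirical Bayes methods for combining likelihoods (with discussion). *Journal of the American Statistical Association* **91**, 538–565.

EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* **53**, 281–301.

FREYBERGER, J. AND RAI, Y. (2018). Uniform confidence bands: characterization and optimality. *Journal of Econometrics* **204**, 119–130.

HUANG, Y., XI, D. AND ZHAO, Y. (2021). The Minkowski problem in Gaussian probability space. *Advances in Mathematics* **385**, 107769.

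KENDALL, W. S., MARIN, J.-M. AND ROBERT, C. P. (2007). Confidence bands for Brownian motion and applications to Monte Carlo simulation. *Statistics and Computing* **17**, 1–10.

KWAPIEŃ, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces* 9, Boston: Birkhäuser, pp. 271–272.

LI, H. AND WANG, R. (2023). PELVE: probability equivalent level of VaR and ES. *Journal of Econometrics* **234**, 353–370.

LIU, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

MCCANN, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal* **80**, 309–323.

MONTIEL OLEA, J. L. AND PLAGBORG-MØLLER, M. (2019). Simultaneous confidence bands: theory, implementation, and an application to SVARs. *Journal of Applied Econometrics* **34**, 1–17.

NAIMAN, D. Q. (1984). Average width optimality of simultaneous confidence bounds. *Annals of Statistics* **12**, 1199–1214.

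OAKES, D. (1999). Direct calculation of the information matrix via the EM algorithm. *Journal of the Royal Statistical Society,* Series B **61**, 479–482.

ROCKAFELLAR, R. T. AND URYASEV, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* **2**, 21–41.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

VAN HANDEL, R. (2025). On the subgaussian comparison theorem. Preprint.
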